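# Sharp Limits of Diagonally Tuned Spectral Bisection under a Stochastic Block Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much the spectral modularity method can gain from tuning its operator. The graph has $n$ nodes in two communities of comparable sizes. The within-community probabilities $p_1,p_2$ and the inter-community probability $p$ are fixed multiples of $\rho=n^{-\epsilon}$, with $0\le\epsilon<1$. Nodes are classified by the signs of one of a bounded number of leading eigenvectors. We allow any resolution parameter, any positive diagonal scaling and any added diagonal matrix, all chosen with knowledge of the graph and of the true communities. Below the threshold $p^*=\sqrt{p_1p_2}$ of Chen and Hero, the untuned method makes no errors with high probability. Above it, we prove that the least number of misclassified nodes over all tunings is $(1+o(1))\ln(n\rho)/D$, where $D$ is an explicit divergence of order $\rho$. Hence no tuning improves the threshold for exact recovery. The misclassified *fraction* can nevertheless be made to vanish throughout the regime $p>p^*$, but only by an eigenvector that is localized after rescaling. If the degree-based null model is replaced by the uniform one, the threshold for exact recovery moves to $\max(p_1,p_2)$.

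## I. Introduction

Many community detection algorithms divide a network according to the signs of an eigenvector [1]. Newman's method [2] uses the leading eigenvector of the modularity matrix $\mathbf B=\mathbf A-\mathbf d\mathbf d^T/(\mathbf 1^T\mathbf d)$, where $\mathbf A$ is the adjacency matrix and $\mathbf d=\mathbf A\mathbf 1$. For two communities, Chen and Hero [3] located the phase transition of this method at $p^*=\sqrt{p_1p_2}$, whatever the limiting ratio of the community sizes. They noted that the calculations of Peixoto [4] give the same value for several other operators, and suggested that it may be common to many spectral methods. This paper asks whether any normalization, diagonal regularization or resolution parameter can do better, and by how much.

Let the communities $V_1,V_2$ have sizes $n_1,n_2$, with $n_a/n\to\pi_a\in(0,1)$. Nodes $i\in V_a$ and $j\in V_b$ are joined independently with probability $P_{ab}$, where

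$$P=\begin{bmatrix}p_1&p\\ p&p_2\end{bmatrix}.\tag{1}$$

Throughout, $p_1,p_2,p$ are fixed positive multiples of $\rho=n^{-\epsilon}$ for some $\epsilon\in[0,1)$, and they are less than one. This is the range of densities considered in [3].

Given a positive *null vector* $\mathbf v$, let $\mathcal M(\mathbf v)$ be the set of all matrices

$$\mathbf M=\mathbf F(\mathbf A-\gamma\mathbf v\mathbf v^T)\mathbf F+\mathbf G,\tag{2}$$

where $\gamma$ is real, $\mathbf F$ is positive diagonal and $\mathbf G$ is real diagonal. The case $\mathbf F=\mathbf I$, $\gamma>0$ gives the generalized modularity matrices of Fasino and Tudisco [5]. The class $\mathcal M(\mathbf d)$ contains $\mathbf B$, its normalized versions, and its versions with a resolution parameter [6]. Taking $\gamma=0$, every class contains the adjacency matrix and the X-Laplacian [7]. It also contains the negatives of the Laplacian, of the normalized Laplacian, and of the Bethe Hessian with positive parameter [8].

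Put $s_i=1$ on $V_1$ and $s_i=-1$ on $V_2$. The number of nodes misclassified by the signs of $\mathbf y$ is $\operatorname{err}(\mathbf y)=\min_\pm|\{i:\pm s_iy_i\le0\}|$. For fixed $k\ge1$ we study

$$e_k(\mathbf v)=\min\{\operatorname{err}(\mathbf y):\ \mathbf M\in\mathcal M(\mathbf v),\ \mathbf M\mathbf y=\lambda\mathbf y,\ \mathbf y\ne\mathbf 0,\ \lambda\ge\lambda_k(\mathbf M)\},\tag{3}$$

where $\lambda_k$ denotes the $k$th largest eigenvalue. The minimum is taken after the graph and the labels are revealed. A lower bound on (3) therefore applies to every way of choosing or learning the $2n+1$ parameters in (2).

Most earlier thresholds concern a single operator or a family with few parameters. Nadakuditi and Newman [9] treated the modularity matrix in the symmetric model, and Tiomoko Ali and Couillet [10] treated a one-parameter family of normalizations. The condition $p^2<p_1p_2$ appears for modularity maximization in [11] and for the normalized Laplacian in [12]. Exact recovery and sharp error exponents for particular spectral algorithms are established in [13,14]. Dhara, Gaudio, Mossel and Sandon [15] prove a lower bound for a class of spectral algorithms in a censored block model, where the matrix has one encoding parameter.

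Free diagonal terms can make a real difference. Zhang [7] learns them from the graph, and Ma and Kunisky [16] show that they lower the spectral threshold for a planted submatrix. For arbitrary $\mathbf G$, Fasino and Tudisco [5] extend Fiedler's connectivity theorem for nodal domains [17] and give a sufficient condition for a prescribed sign pattern. Connectivity gives no obstruction in model (1), where both communities are connected with high probability.

In contrast to these works, we optimize over the whole class (2) and find the optimum with its leading constant. To our knowledge, neither the lower bound nor the matching construction was known. Both concern sign rounding at the top of the spectrum. They are not information-theoretic limits, since for $p>p^*$ the *bottom* eigenvector of $\mathbf B$ recovers the communities (Appendix D).

## II. Phase Transition Analysis

We write $\deg_S(j)$ for the number of neighbors of $j$ in $S$, $v(S)=\sum_{i\in S}v_i$, and $L=\ln(n\rho)$. The community other than $b$ is $b'$. The letters $c,C$ denote positive constants, and "w.h.p." means with probability tending to one.

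The null vector may depend on the graph. We assume that there are constants $w_1,w_2>0$ such that $\max_{i\in V_a}|v_i-w_a|\to0$ in probability. Since $\gamma$ absorbs the scale of $\mathbf v$, this covers both $\mathbf d$ and $\mathbf 1$.

Define the gaps

$$g_b=\frac{p}{w_{b'}}-\frac{p_b}{w_b},\qquad b=1,2.\tag{4}$$

Let $\mathrm{KL}(x\|y)=x\ln\frac xy+(1-x)\ln\frac{1-x}{1-y}$. When both gaps are positive, put

$$D_b=\inf_{h\in I_b}\max\{\mathrm{KL}(hw_b\|p_b),\ \mathrm{KL}(hw_{b'}\|p)\},\qquad D=\max(D_1,D_2),\tag{5}$$

where $I_b=\big(p_b/w_b,\ \min\{p/w_{b'},1/w_b\}\big)$. For $\epsilon>0$ we have $\mathrm{KL}(\rho x\|\rho y)/\rho\to x\ln(x/y)-x+y$, locally uniformly in $x,y>0$. Thus in all cases $D/\rho$ tends to a positive constant.

**Theorem 1.** *Under the assumptions above, fix $k\ge1$.*

*(a) Sub-critical regime. If $\min(g_1,g_2)<0$, then $e_k(\mathbf v)=0$ w.h.p.*

*(b) Super-critical regime. If $\min(g_1,g_2)>0$, then w.h.p.*

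$$e_k(\mathbf v)=(1+o(1))\,\frac{\ln(n\rho)}{D}.\tag{6}$$

*In both regimes the stated value is achieved by the leading eigenvector of a matrix with $\mathbf F=\mathbf I$, $\gamma>0$ and a simple largest eigenvalue.*

**Theorem 2.** *In the super-critical regime there is $c>0$ such that, w.h.p., every pair $(\mathbf M,\mathbf y)$ admitted in (3) satisfies*

$$\operatorname{err}(\mathbf y)\ge c\,\frac{\|\mathbf F\mathbf y\|_1^2}{\|\mathbf F\mathbf y\|_2^2}.\tag{7}$$

For $\mathbf v=\mathbf d$, the pair $(w_1,w_2)$ is proportional to $(\pi_1p_1+\pi_2p,\ \pi_1p+\pi_2p_2)$. Hence $g_b$ is a positive multiple of $\pi_{b'}(p^2-p_1p_2)$, and the two regimes are $p<p^*$ and $p>p^*$. For $\mathbf v=\mathbf 1$ they are $p<\max(p_1,p_2)$ and $p>\max(p_1,p_2)$.

Appendix D shows that the leading eigenvector $\mathbf y$ of $\mathbf B$ itself satisfies

$$\operatorname{err}(\mathbf y)=0\quad\text{w.h.p. when }p<p^*.\tag{8}$$

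So Newman's original operator already has the best exact recovery threshold in $\mathcal M(\mathbf d)$.

We use the following bound of Lei and Rinaldo [18, Theorem 5.2]. Suppose a graph on $t$ nodes has independent edges with probabilities at most $\Delta/t$, where $\Delta\ge c_0\ln t$. Then its adjacency matrix is within $C(c_0)\sqrt\Delta$ of its mean in operator norm, with probability at least $1-1/t$. Let $\bar{\mathbf A}$ be the block-constant matrix with entries $P_{ab}$. This bound and Chernoff's inequality give, w.h.p.,

$$\|\mathbf A-\bar{\mathbf A}\|=O(\sqrt{n\rho}),\qquad \deg_{V_a}(j)=(1+o(1))n_aP_{ab}\ \text{ uniformly in }j\in V_b.\tag{9}$$

### A. An inequality satisfied by every tuning

Let $(\mathbf M,\mathbf y,\lambda)$ be admitted in (3). Orient $\mathbf y$ so that $E=\{i:s_iy_i\le0\}$ has size $\operatorname{err}(\mathbf y)$. Set

$$\mathbf z=\mathbf F\mathbf y,\qquad \xi=\gamma\mathbf v^T\mathbf z,\qquad \mathbf H=\mathbf F^{-1}(\mathbf G-\lambda\mathbf I)\mathbf F^{-1}.$$

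Then $\mathbf z$ has the same signs as $\mathbf y$, and the eigenvalue equation reads

$$(\mathbf A\mathbf z)_i-\xi v_i=-H_{ii}z_i.\tag{10}$$

The matrix $\mathbf M-\lambda\mathbf I$ has at most $k-1$ positive eigenvalues. By Sylvester's law of inertia, so does $\mathbf A-\gamma\mathbf v\mathbf v^T+\mathbf H$. Therefore $\mathbf A+\mathbf H$ has at most $k$ positive eigenvalues.

It follows that $K=\{i:H_{ii}>0\}$ contains no $k+1$ pairwise nonadjacent nodes, since these would give a positive definite principal submatrix of $\mathbf A+\mathbf H$. Appendix A shows that w.h.p. every set with this property has

$$|K|\le C\ln n.\tag{11}$$

Take any nonempty sets $Y_a\subseteq V_a\setminus(E\cup K)$. By (10), $(\mathbf A\mathbf z)_i\ge\xi v_i$ on $Y_1$ and $(\mathbf A\mathbf z)_i\le\xi v_i$ on $Y_2$. Sum over $Y_a$, divide by $v(Y_a)$, and subtract. This gives

$$\sum_jz_j\phi_j\ge0,\qquad\text{where }\ \phi_j=\frac{\deg_{Y_1}(j)}{v(Y_1)}-\frac{\deg_{Y_2}(j)}{v(Y_2)}.\tag{12}$$

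The parameters $\gamma,\mathbf F,\mathbf G$ do not appear in $\phi$. As in the easy direction of Farkas' lemma, one pair $Y_1,Y_2$ can now exclude every tuning with given sets $E$ and $K$.

### B. Lower bounds in the super-critical regime

**Lemma 1.** *Suppose $g_1,g_2>0$, and fix $\delta\in(0,1/3)$ and $C>0$. W.h.p., for all sets $E,K$ with $|E|\le(1-3\delta)L/D$ and $|K|\le C\ln n$, there are nonempty $Y_a\subseteq V_a\setminus(E\cup K)$ such that*

$$s_j\phi_j\ge0\ \text{ for }j\in E,\qquad s_j\phi_j\le0\ \text{ for }j\notin E,$$

*with strict inequality for at least one $j\notin E$.*

The proof, in Appendix B, builds $Y_1,Y_2$ from rare nodes whose edges to $E$ are atypical. If $\operatorname{err}(\mathbf y)\le(1-3\delta)L/D$, the lemma makes every term $z_j\phi_j$ nonpositive and at least one negative. This contradicts (12) and proves the lower bound in (6).

We next prove Theorem 2. Put $W=E\cup K$. By (11) and the lower bound just proved, $|W|=O(|E|)$. It therefore suffices to show that $\|\mathbf z\|_1^2\le C|W|\,\|\mathbf z\|_2^2$.

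Fix a small $c_0>0$. If $|W|\ge c_0n$, this is the Cauchy–Schwarz inequality. Otherwise take $Y_a=V_a\setminus W$. For $j\in V_b$, (9) gives $|\phi_j|\le C\rho$ and

$$s_j\phi_j\le-g_b+O(c_0\rho)+C\deg_W(j)/n\le-c\rho+C\deg_W(j)/n.$$

Substituting in (12) and using $\|\mathbf A\|=O(n\rho)$, we get

$$c\rho\|\mathbf z\|_1\le C\rho\sum_{j\in E}|z_j|+\frac Cn\mathbf 1_W^T\mathbf A|\mathbf z|\le C'\rho\sqrt{|W|}\,\|\mathbf z\|_2 .$$

This proves (7).

### C. Constructing optimal operators

Both upper bounds come from the following deterministic statement.

**Lemma 2.** *Let $\mathbf z\ge0$ have support $S\neq\emptyset$, let $\xi>0$, and put $\mathbf f=\mathbf A\mathbf z-\xi\mathbf v$. Suppose that*

$$\mathbf x^T\mathbf A\mathbf x<\sum_{i\in S}\frac{f_i}{z_i}x_i^2\tag{13}$$

*for all nonzero $\mathbf x$ in some hyperplane of $\mathbb R^S$. Then some matrix $\mathbf A-\gamma\mathbf v\mathbf v^T+\mathbf G$ with $\gamma>0$ has a simple largest eigenvalue. Its eigenvector is positive on $S$ and has the sign of $f_i$ at each $i\notin S$ with $f_i\ne0$.*

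*Proof.* Take $\gamma=\xi/\mathbf v^T\mathbf z$. Set $G_{ii}=-f_i/z_i$ on $S$ and $G_{ii}=-R$ off $S$, and call the resulting matrix $\mathbf M_R$. Its principal submatrix on $S$ annihilates $\mathbf z$ and, by (13), is negative definite on a hyperplane. So this submatrix is negative semidefinite, with kernel spanned by $\mathbf z$.

For $R>0$, let $\mathbf y$ be a unit leading eigenvector of $\mathbf M_R$, with eigenvalue $\lambda$. Testing with $\mathbf z$ gives $\lambda\ge0$. Hence

$$R\sum_{i\notin S}y_i^2\le\mathbf y^T\mathbf M_0\mathbf y\le\|\mathbf M_0\|.$$

Any limit point of $\mathbf y$ as $R\to\infty$ is thus supported on $S$ and has nonnegative quadratic form, so it equals $\pm\mathbf z/\|\mathbf z\|_2$. For large $R$ the leading eigenspace therefore contains no two orthogonal unit vectors, and $\lambda$ is simple.

Orient $\mathbf y$ so that $\mathbf y\to\mathbf z/\|\mathbf z\|_2$. For $i\notin S$,

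$$(\lambda+R)y_i=\big((\mathbf A-\gamma\mathbf v\mathbf v^T)\mathbf y\big)_i\to f_i/\|\mathbf z\|_2.$$

Any sufficiently large $R$ works. ∎

In the sub-critical regime choose $b$ with $g_b<0$, and let $h$ be the midpoint of $p/w_{b'}$ and $p_b/w_b$. Take $\mathbf z=\mathbf 1_{V_b}$ and $\xi=hn_b$. By (9), $f_i\ge cn\rho$ on $V_b$ and $f_i<0$ on $V_{b'}$. For $\mathbf x$ supported on $V_b$ with zero sum, $\mathbf x^T\mathbf A\mathbf x=O(\sqrt{n\rho})\|\mathbf x\|_2^2$. So (13) holds, and Lemma 2 proves Theorem 1(a).

In the super-critical regime we deliberately misclassify a small set $T\subset V_b$, where $D_b=D$. Since $g_b>0$, nodes of the other community have more neighbors in $T$, per unit of null weight, than typical nodes of $V_b$ do. Thresholding $\deg_T(i)/v_i$ therefore separates the communities outside $T$. The errors outside $T$ become negligible compared with $|T|$ once $|T|$ exceeds $L/D$ by a constant factor. To make this rule the sign pattern of a leading eigenvector, we choose $T$ to be unusually dense. Appendix C carries this out and shows that, for every fixed $\delta\in(0,1/4)$, w.h.p.

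$$e_1(\mathbf v)\le(1+\delta)\lceil(1+\delta)L/D\rceil.\tag{14}$$

Since $e_k\le e_1$ and $\delta$ is arbitrary, Theorem 1(b) follows.

## III. Performance Evaluation

### A. Values of the optimum

The following values are computed from Theorem 1. For the degree-based null model with $p>p^*$, the optimal number of errors is $\Theta(n^\epsilon\ln n)$. Equivalently, the optimal error fraction is $\Theta(\ln\bar d/\bar d)$, where $\bar d$ is the average degree.

For fixed probabilities $p_1,p_2$, both gaps vanish linearly as $p\downarrow p^*$, and $\mathrm{KL}$ is locally quadratic. The coefficient of $\ln n$ in (6) therefore diverges like $(p-p^*)^{-2}$.

If $n_1=n_2$ and $p_1=p_2$, then $D$ is the Chernoff information between $\mathrm{Bernoulli}(p_1)$ and $\mathrm{Bernoulli}(p)$. The first experiment in [3] has $p_1=p_2=1/4$. At $p=3/4$ we get $D=\frac12\ln\frac43$, so the best tuning misclassifies asymptotically about $6.95\ln n$ nodes.

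The second experiment in [3] has $p_1=1/2$ and $p_2=1/4$. Exact recovery within $\mathcal M(\mathbf d)$ ends at $p^*\approx0.354$, while within $\mathcal M(\mathbf 1)$ it continues up to $p=1/2$. The value $\sqrt{p_1p_2}$ thus depends on the choice of null model.

### B. Delocalized eigenvectors

For a unit vector $\mathbf y$, Hölder's inequality gives $\|\mathbf y\|_1^2\sum_iy_i^4\ge1$. When $\mathbf F=\mathbf I$, Theorem 2 therefore yields

$$\operatorname{err}(\mathbf y)\ge c\Big/\sum_iy_i^4$$

in the super-critical regime. The X-Laplacian [7] adjusts $\mathbf G$ until this inverse participation ratio is $O(1/n)$ for the leading eigenvectors. For $p>p^*$, w.h.p., whenever that procedure stops, the signs of each of those eigenvectors misclassify a constant fraction of the nodes.

## IV. Conclusion

For two communities of comparable sizes and polynomially growing degrees, $\sqrt{p_1p_2}$ is the best threshold for exact recovery from the signs of a leading eigenvector in the class $\mathcal M(\mathbf d)$. In this sense the universality suggested by Chen and Hero holds as a barrier for the entire class. It is not a barrier to a vanishing error fraction. Above the threshold, localized eigenvectors reduce the number of errors to $(1+o(1))\ln(n\rho)/D$, and no member of the class does better. We have not treated the critical point itself, bounded degrees, or rounding by K-means.

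## Appendix A: Proof of (11)

Fix a set of $t$ nodes. Choose a maximal family of its $(k+1)$-subsets such that no two share a pair of nodes. The uncovered pairs form a graph with no clique of size $k+1$. By Turán's theorem, at least $t^2/(2k)-t/2$ pairs are covered, so for large $t$ the family has at least $ct^2$ members.

Each member spans no edge of the random graph with probability bounded below, independently of the others. The probability that some $t$-set contains no $k+1$ pairwise nonadjacent nodes is therefore at most $n^te^{-c't^2}$. This tends to zero for $t=\lceil C\ln n\rceil$ with $C$ large. ∎

## Appendix B: Proof of Lemma 1

Put $N=\lceil e^{\delta L/2}/\rho\rceil$. The number of pairs $(E,K)$ is $\exp(O(L^2/\rho))=e^{o(N)}$. We fix one pair and construct $Y_1,Y_2$ with failure probability $e^{-cN}$. The construction does not involve the entries of $\mathbf v$.

**Tilted probabilities.** By (5), we can choose $h_b\in I_b$, a fixed multiple of $\rho$, and a constant $\eta>0$ such that $(1+\eta)h_bw_b<1$ and

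$$\mathrm{KL}((1+\eta)h_bw_b\|p_b)\le(1+\delta)D,\qquad \mathrm{KL}(h_bw_{b'}\|p)\le(1+\delta)D$$

for $b=1,2$ and large $n$. For $j\in V_b\setminus E$ set $Q_{aj}=P_{ab}$. For $j\in V_b\cap E$ set

$$Q_{bj}=(1+\eta)h_bw_b,\qquad Q_{b'j}=h_bw_{b'}.$$

All these numbers are at most $C_0\rho$ for a constant $C_0$. For $j\in V_b$,

$$s_j\Big(\frac{Q_{1j}}{w_1}-\frac{Q_{2j}}{w_2}\Big)=\begin{cases}\eta h_b\ge c\rho,&j\in E,\\ -g_b\le-c\rho,&j\notin E.\end{cases}\tag{B1}$$

**Selecting rare nodes.** For $i\in V_a\setminus(E\cup K)$, the rows $R_i=(A_{ij})_{j\in E}$ are independent with a common law $\mu_a$. Let $\nu_a$ be the product Bernoulli law with means $(Q_{aj})_{j\in E}$, and let $\Lambda_a=d\nu_a/d\mu_a$.

Under $\nu_a$, the variable $\ln\Lambda_a$ has mean at most $(1+\delta)D|E|\le(1-2\delta)L$. Its variance is $O(\rho|E|)=O(L)$. By Chebyshev's inequality, the event $\Omega_a=\{\Lambda_a\le e^{(1-\delta)L}\}$ has $\nu_a$-probability $1-O(1/L)$.

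Given the rows, mark each such node $i$ independently with probability

$$e^{-(1-\delta)L}\Lambda_a(R_i)\,\mathbf 1\{R_i\in\Omega_a\}.$$

The number of marks in $V_a$ is binomial, with mean of order $e^{\delta L}/\rho\gg N$. Except with probability $e^{-cN}$, each community has at least $N$ marks. Let $X$ consist of the first $N$ marked nodes of each community.

Given the marks, the rows of the nodes of $X\cap V_a$ are independent with law $\nu_a(\cdot\mid\Omega_a)$. Pairs with no endpoint in $E$ keep their original law. Let $\mathbb Q$ be the product law on pairs meeting $X$ under which $A_{ij}$ has mean $Q_{aj}$ for $i\in X\cap V_a$. The conditional law of these pairs has density at most $(1+O(1/L))^{2N}=e^{o(N)}$ with respect to $\mathbb Q$. It therefore suffices to bound the remaining failure probability by $e^{-cN}$ under $\mathbb Q$.

**Pruning.** Fix a small $\kappa>0$, and put

$$\theta=\frac{\kappa}{4C_0},\qquad \beta=\frac{\theta}{8C_0},\qquad r=\lceil\beta/\rho\rceil.$$

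Call a node $j$ of the graph *irregular* for $Y\subseteq X$ if $|\deg_{Y\cap V_a}(j)-Q_{aj}N|>\kappa\rho N$ for some $a$. Start with $Y=X$. While there is an unprocessed irregular node, process the first one by deleting from $Y$ all of its neighbors, and the node itself if present. We need two estimates.

(i) Fix a set of fewer than $r$ nodes. The number of edges joining it to $X$ is a sum of independent indicators with mean at most $2\beta C_0N=\theta N/4$. It exceeds $\theta N/2$ with probability at most $e^{-cN}$. We have $r=o(N)$ and $n^r=e^{o(N)}$. So, except with probability $e^{-c'N}$, processing any collection of fewer than $r$ nodes deletes at most $\theta N$ members of $X$.

(ii) Fix distinct nodes $j_1,\dots,j_r$ and process them in this order, whether or not they are irregular. Let $X=Y^0\supseteq Y^1\supseteq\cdots$ be the resulting sets. Step $\ell$ examines the pairs $\{j_\ell,i\}$ with $i\in Y^{\ell-1}$. None of these was examined earlier, because neither endpoint is among $j_1,\dots,j_{\ell-1}$.

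Suppose $|X\setminus Y^{\ell-1}|\le\theta N$. Given the past, $\deg_{Y^{\ell-1}\cap V_a}(j_\ell)$ is binomial, with mean within $C_0\rho(\theta N+1)\le\kappa\rho N/2$ of $Q_{aj_\ell}N$. So $j_\ell$ is irregular with conditional probability at most $4e^{-c\rho N}$. The probability that, for some sequence, both the size bound and irregularity hold at all $r$ steps is at most

$$n^r\big(4e^{-c\rho N}\big)^r\le e^{-c'N}.$$

Outside the exceptional events in (i) and (ii), the pruning stops after fewer than $r$ steps, and $Y_a=Y\cap V_a$ has at least $(1-\theta)N$ members. By the union bound, w.h.p. such sets exist for all $(E,K)$ simultaneously.

**Checking the signs.** A processed node has no neighbors in $Y$, so $\phi_j=0$. For every other node, regularity and the assumption on $\mathbf v$ give

$$\phi_j=\frac{Q_{1j}}{w_1}-\frac{Q_{2j}}{w_2}+O(\kappa\rho).$$

For small $\kappa$, (B1) gives the required signs with strict inequality. Since $r+|E|=o(n)$, some node outside $E$ is unprocessed. ∎

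## Appendix C: Proof of (14)

Choose $b$ with $D_b=D$, and put $m=\lceil(1+\delta)L/D\rceil=\Theta(L/\rho)$. On $I_b$, the first divergence in (5) increases from zero and the second decreases. If $\epsilon>0$, their limits after division by $\rho$ cross at an interior point. If $\epsilon=0$, they may fail to cross. We treat the two situations separately.

### 1. The divergences cross

Here there is $h\in I_b$, a fixed multiple of $\rho$, at which both divergences equal $(1+o(1))D$. Choose a constant $\eta\in(0,1/2)$ small enough that the following hold for large $n$:

- $q=(1+4\eta)hw_b$ is less than one, and $J=\mathrm{KL}(q\|p_b)\le(1+\delta)D$.
- $(1-\eta)hw_b>p_b$ and $(1+\eta)hw_{b'}<p$.
- Both $\mathrm{KL}((1-\eta)hw_b\|p_b)$ and $\mathrm{KL}((1+\eta)hw_{b'}\|p)$ are at least $(1-\delta/4)D$.

Call $S\subseteq V_b$ *$q$-uniform* if $\|\mathbf A_S-q(\mathbf 1\mathbf 1^T-\mathbf I)\|\le L^{3/4}$, where $\mathbf A_S$ is the principal submatrix on $S$. Subsets of a $q$-uniform set are $q$-uniform. Let $e(S)$ count the edges in $S$, and let $\Lambda_S$ be the likelihood ratio of edge probability $q$ to edge probability $p_b$ on the pairs in $S$. A $q$-uniform set satisfies

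$$e(S)=q\tbinom{|S|}2+O(|S|L^{3/4}),\qquad \ln\Lambda_S=J\tbinom{|S|}2+O(|S|L^{3/4}).\tag{C1}$$

**Finding a dense set.** We combine a second moment estimate with concentration, as Frieze did for independent sets [19]. See [20] for dense subgraphs at fixed edge probability.

Fix $m$ disjoint cells in $V_b$, each of size $N=\lceil\exp(mJ/2+L^{5/6})\rceil$. They fit, because $N\le(n\rho)^{0.8}$ for large $n$ and hence $mN=o(n)$. A *selection* is a subset of their union with at most one node in each cell. Let

$$Z=N^{-m}\sum_S\Lambda_S\,\mathbf 1\{S\text{ is }q\text{-uniform}\},$$

where the sum is over selections of size $m$. Then $\mathbb EZ$ is the probability that an Erdős–Rényi graph with parameters $m,q$ is $q$-uniform. Since $mq=\Theta(L)$ and $L\ge(1-\epsilon)\ln m$, the bound of [18] gives $\mathbb EZ\to1$.

For the term of $\mathbb EZ^2$ indexed by $S,S'$, drop the indicator of $S'$ and integrate out the pairs of $S'$ not contained in $S$. This replaces $\Lambda_{S'}$ by $\Lambda_{S\cap S'}$. When $S$ is $q$-uniform, (C1) gives $\Lambda_{S\cap S'}\le\zeta^{|S\cap S'|}$, where $\zeta=\exp(mJ/2+CL^{3/4})=o(N)$. For two random selections of size $m$, the overlap is $\mathrm{Binomial}(m,1/N)$. Hence

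$$\mathbb EZ^2\le(1+\zeta/N)^m=e^{o(m)},\qquad \Pr(Z>0)\ge e^{-o(m)}.$$

Let $X$ be the largest size of a $q$-uniform selection. It is a function of $m$ independent variables, namely the edges from each cell to the earlier cells. Changing one variable changes $X$ by at most one. The bounded differences inequality [21] gives $\Pr(|X-\mathbb EX|\ge t)\le2e^{-2t^2/m}$. Since $\Pr(X=m)\ge e^{-o(m)}$, we get $\mathbb EX=m-o(m)$. So w.h.p. there is a $q$-uniform selection of size $m-o(m)$.

**Removing nodes of low degree.** From this selection, repeatedly delete a node with fewer than $(1-\eta)qm$ neighbors in the current set. Fix $\beta\in(0,\eta)$ and suppose that $t=\lfloor\beta m\rfloor$ deletions occur. They remove fewer than $(1-\eta)qmt$ edges. By (C1), applied before and after, they remove $(1-\beta/2-o(1))qmt$ edges, a contradiction.

Since $\beta$ is arbitrary, there is a deterministic sequence $m'=m-o(m)$ such that w.h.p. some $q$-uniform selection $T$ satisfies

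$$|T|\ge m',\qquad \deg_T(i)\ge(1-\eta)qm\ \text{ for all }i\in T.\tag{C2}$$

**Errors outside $T$.** Call $i\notin T$ *bad* if either

- $i\in V_b$ and $\deg_T(i)\ge(1-\eta)hw_b|T|$, or
- $i\in V_{b'}$ and $\deg_T(i)\le(1+\eta)hw_{b'}|T|$.

For a fixed selection $T$ with $|T|\ge m'$, these events are independent of one another and of $\mathbf A_T$. By Chernoff's inequality, each has probability at most $e^{-(1+\delta/2)L}$. Since $ne^{-L}=1/\rho=o(m)$, the probability of at least $\delta m$ bad nodes is at most

$$\Big(\frac{e\,n\,e^{-(1+\delta/2)L}}{\delta m}\Big)^{\delta m}\le e^{-\delta^2mL/2}.$$

By (C1) and a change of measure, $T$ is $q$-uniform with probability at most $\exp(-Jm^2/2+o(mL))$. The number of selections is $(N+1)^m=\exp(Jm^2/2+o(mL))$. The product of these three quantities tends to zero. So w.h.p. *every* $q$-uniform selection of size at least $m'$ has fewer than $\delta m$ bad nodes.

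**Applying Lemma 2.** Take $T$ as in (C2), $\mathbf z=\mathbf 1_T$ and $\xi=h|T|$. For $i\in T$,

$$f_i\ge mhw_b\big[(1-\eta)(1+4\eta)-1-o(1)\big]\ge cL.$$

For $\mathbf x$ supported on $T$ with zero sum, $\mathbf x^T\mathbf A\mathbf x\le L^{3/4}\|\mathbf x\|_2^2$. So (13) holds. Apart from bad nodes, $f_i<0$ on $V_b\setminus T$ and $f_i>0$ on $V_{b'}$. The eigenvector given by Lemma 2 therefore makes at most $(1+\delta)m$ errors.

### 2. The divergences do not cross

Now $\epsilon=0$, and the first divergence is below the second throughout $I_b$. This forces

$$\alpha:=w_{b'}/w_b<p,\qquad D=\mathrm{KL}(\alpha\|p)\ge\ln(1/p_b).$$

The largest clique in $V_b$ has size $(2+o(1))\ln n/\ln(1/p_b)$ w.h.p. [22]. So we can choose a clique $T\subset V_b$ of size $m$ by looking only at the edges inside $V_b$.

Choose $\tau>0$ with $\alpha+4\tau<p$ and $(1+\delta)\mathrm{KL}(\alpha+4\tau\|p)>D$. By Chernoff's inequality and a union bound, w.h.p.

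$$\deg_T(j)\ge(\alpha+4\tau)m\quad\text{for all }j\in V_{b'}.$$

Next choose $q\in(p,1)$ with $(1+\delta)\mathrm{KL}(q\|p)<D/2$, and let $U=\{j\in V_{b'}:\deg_T(j)\ge qm\}$. Each node of $V_{b'}$ lies in $U$ independently, with probability $e^{-m\mathrm{KL}(q\|p)+o(m)}$. Hence $|U|\ge\sqrt n$ w.h.p.

Given $T$ and $U$, the rows of the submatrix $\mathbf A_{UT}$ are independent and identically distributed. Their coordinates are exchangeable, with mean at least $q$. By Hoeffding's inequality, w.h.p. every entry of $\mathbf A_{UT}^T\mathbf A_{UT}/|U|$ is within $n^{-1/5}$ of its conditional mean. The mean matrix has constant diagonal and constant off-diagonal entries in $[0,1]$, and $m=O(\ln n)$. It follows that

$$\deg_U(i)\ge(q-o(1))|U|\ \ (i\in T),\qquad \|\mathbf A_{UT}\mathbf x_T\|_2^2\le2|U|\,\|\mathbf x_T\|_2^2\ \ (\mathbf 1^T\mathbf x_T=0).\tag{C3}$$

The edges between $V_b\setminus T$ and $V_{b'}$ have not been examined. So w.h.p. $\deg_U(i)=(p+o(1))|U|$ uniformly on $V_b\setminus T$.

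Take

$$\mathbf z=\frac{\mathbf 1_T}m+\tau\frac{\mathbf 1_U}{|U|},\qquad \xi=\frac{1+\tau(p+q)/2}{w_b}.$$

The estimates above give

$$f_i\le-\tfrac{\tau(q-p)}2+o(1)\ \text{ on }V_b\setminus T,\qquad f_i\ge\tfrac{\tau(q-p)}2-o(1)\ \text{ on }T,$$

and $f_i\ge\alpha+4\tau-\alpha(1+\tau)-o(1)\ge3\tau$ on $V_{b'}$. Thus $f_i/z_i\ge cm$ on $T$ and $f_i/z_i\ge3|U|$ on $U$.

Let $\mathbf x$ be supported on $T\cup U$ with $\mathbf 1^T\mathbf x_T=0$. Since $T$ is a clique, (C3) gives

$$\mathbf x^T\mathbf A\mathbf x\le-\|\mathbf x_T\|_2^2+2\sqrt{2|U|}\,\|\mathbf x_T\|_2\|\mathbf x_U\|_2+|U|\,\|\mathbf x_U\|_2^2\le\|\mathbf x_T\|_2^2+2|U|\,\|\mathbf x_U\|_2^2.$$

So (13) holds, and Lemma 2 gives a leading eigenvector that misclassifies only the $m$ nodes of $T$. ∎

## Appendix D: Proof of (8)

Entrywise estimates of this kind are known for other operators [13]. At polynomial degrees a short argument suffices, and we give it for all $p\ne p^*$.

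Put $\bar{\mathbf d}=\bar{\mathbf A}\mathbf 1$. The matrix $\bar{\mathbf B}=\bar{\mathbf A}-\bar{\mathbf d}\bar{\mathbf d}^T/(\mathbf 1^T\bar{\mathbf d})$ is block-constant and annihilates $\mathbf 1$. Hence $\bar{\mathbf B}=\bar\lambda\mathbf u\mathbf u^T$, where $\mathbf u$ is a block-constant unit vector with $s_iu_i\ge cn^{-1/2}$. Taking the trace gives the eigenvalue found in [3],

$$\bar\lambda=\frac{nn_1n_2(p_1p_2-p^2)}{\mathbf 1^T\bar{\mathbf d}},\qquad|\bar\lambda|=\Theta(n\rho).$$

By (9), $\|\mathbf B-\bar{\mathbf B}\|=o(n\rho)$ and $\|\mathbf B\mathbf u-\bar\lambda\mathbf u\|_\infty=o(\rho\sqrt n)$. The eigenvalue $\lambda$ of $\mathbf B$ of largest modulus is therefore simple and equals $(1+o(1))\bar\lambda$. Its unit eigenvector can be written $\mathbf u+\mathbf r$ with $\|\mathbf r\|_2=o(1)$.

Let $\mathbf S=\mathbf A/(n\rho)$, which has bounded row and column sums. Consider the identity $\lambda\mathbf r=\mathbf B\mathbf r+(\mathbf B\mathbf u-\lambda\mathbf u)$. The rank-one part of $\mathbf B\mathbf r$ has entries $O(\rho\sqrt n\,\|\mathbf r\|_2)$. So, entrywise,

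$$|\mathbf r|\le C\mathbf S|\mathbf r|+o(n^{-1/2})\mathbf 1.\tag{D1}$$

By (9), every vector $\mathbf x$ satisfies

$$\|\mathbf S\mathbf x\|_2\le C(n\rho)^{-1/2}\|\mathbf x\|_2+Cn^{-1/2}\|\mathbf x\|_1.$$

Fix an integer $\ell\ge1/(1-\epsilon)$. Applying this bound $\ell$ times to a coordinate vector shows that every row of $\mathbf S^\ell$ has Euclidean norm $O(n^{-1/2})$. Iterating (D1) $\ell$ times and using the Cauchy–Schwarz inequality now gives $\|\mathbf r\|_\infty=o(n^{-1/2})$.

Thus $\mathbf u+\mathbf r$ has the same signs as $\mathbf u$. It is the leading eigenvector of $\mathbf B$ when $p<p^*$, and the bottom eigenvector when $p>p^*$. ∎
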